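# The Price of Reactive Adaptation to Sea Level Rise under Convex Damages

Claude

*Autonomous unpublished manuscript*

## Abstract

Coastal governments often build defenses only after suffering damage, and simulations suggest that this costs much more than acting on the observed sea level. We determine how much more it must cost in the worst case. In our model, investment is irreversible, continuous and uncapped, with a linear cost, and the sea level follows an arbitrary nondecreasing path. Expected yearly damage is bounded, convex and nonincreasing in the infrastructure, and a higher sea raises both the damage and the benefit of further protection. Losses have a bounded $p$th moment, $1<p\le2$. A proactive government knows the sea level and the damage function, whereas a reactive one sees only its own losses. Let $T=1/(1-a)$, where $a$ is the discount factor. Up to an additive $o(T)$, the best deterministic reactive policy has worst-case cost ratio exactly 2. Randomizing the dates of construction removes this factor. The minimax excess cost is then $T^{(4p-1)/(6p-3)}$ up to logarithmic factors, which is $T^{7/9}$ for losses of finite variance.

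## 1. Introduction

Rising seas force coastal cities to decide repeatedly how much to spend on seawalls, levees and drainage. These decisions cannot be undone, and neither the future sea level nor the damage that a given defense prevents is well known. A city does know how much it has lost, so it is natural to let losses drive investment.

Shuvo et al. (2020) examined this practice in a Markov decision process (MDP). They concluded that a government should be proactive and act on the sea level. In their simulations for Tampa Bay, this saved about 40% over the best rule that invests whenever the latest loss exceeds a threshold. That comparison involves one family of reactive rules, so it leaves the underlying question open. Is reacting to losses inherently expensive, or were those rules poor ways to react?

The difficulty is one of attribution. If losses do not fall after a levee is raised, either the work was useless or the sea rose and hid its effect. The government cannot lower the levee to find out, and it pays forever for each useless experiment. Nor can it stop experimenting, because protection that is useless today may be needed later. We resolve this trade-off over all reactive policies.

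### 1.1. Related Works

Dike optimization with a known damage model goes back to van Dantzig (1956). Eijgenraam et al. (2017) treat the dynamic problem, and Garner & Keller (2017) compute policies that respond to sea level observations. Our proactive benchmark is the myopic rule for irreversible investment (Arrow, 1968). Our deterministic upper bound adapts the break-even argument for ski rental (Karlin et al., 1988; Lotker et al., 2008).

The closest results concern bandits with monotone actions. For a fixed Lipschitz unimodal objective, the minimax regret is $\tilde\Theta(T^{3/4})$ (Chen, 2021; Jia et al., 2021). Smoothness and curvature reduce it to $\tilde\Theta(\sqrt T)$ (Salem et al., 2021). With reversible actions and convex objectives of bounded total variation, the minimax dynamic regret is $\tilde\Theta(T^{2/3})$ (Besbes et al., 2015; Liu et al., 2025). These results assume light tails. We know of no published rate for irreversibility and drift together. The usual remedy for drift, restarting the search, is unavailable here.

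Our algorithm borrows three ideas: escalating until performance worsens (Chen, 2021; Jia et al., 2021), exploring at random times (Auer et al., 2019), and median-of-means estimation (Bubeck et al., 2013).

### 1.2. Contributions

The following results hold in the model of Section 2, with bounded convex damages that worsen monotonically. In each, the reactive government does not know the damage function.

- We show that the price of deterministic reactivity is exactly a factor of 2, up to an additive $o(T)$. Investing one dollar for each dollar lost attains it.
- We give a randomized reactive policy with excess cost $O(T^{(4p-1)/(6p-3)}\log^7T)$. It needs no gauge, projection or damage model, and it tolerates arbitrarily abrupt sea level rise.
- We prove that this exponent is optimal for every $p\in(1,2]$, even when damages rise steadily. For $p=2$ the exponent is $7/9$, which exceeds both the $3/4$ caused by irreversibility alone and the $2/3$ caused by drift alone.

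Section 2 formulates the problem. Section 3 states the results and presents the algorithm, and Section 4 proves the lower bounds. Sections 5 and 6 discuss limitations and conclude. The Supplementary Material contains the analysis of the algorithm.

## 2. Problem Formulation

### 2.1. Government Model

In year $n=1,2,\dots$ the government invests $x_n\ge0$. Its infrastructure becomes $s_n=s_{n-1}+x_n$, with $s_0=0$, and it then suffers a loss $z_n\ge0$. The discount factor is $a\in[1/2,1)$, and $T=1/(1-a)$ is the effective horizon. We choose the unit of infrastructure so that one unit costs $T$. The expected total cost is then

$$C=\mathsf E\sum_{n\ge1}a^{n-1}(Tx_n+z_n)=\mathsf E\sum_{n\ge1}a^{n-1}(s_n+z_n).\tag{1}$$

Unlike Shuvo et al. (2020), we let investment be continuous, uncapped and immediately effective. We also count the cost to society as a whole, so payments from residents to the government cancel.

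### 2.2. Nature Model

A *scenario* consists of a nondecreasing sea level path $(\ell_n)$, a damage function $d(\ell,s)$, and the conditional laws of the losses. It is fixed in advance. Writing $d_n=d(\ell_n,\cdot)$, we assume:

**(A1)** Each $d_n:[0,\infty)\to[0,1]$ is continuous, convex and nonincreasing.

**(A2)** Each $d_{n+1}-d_n$ is nonnegative and nonincreasing.

**(A3)** Given the past and $s_n$, the loss $z_n$ has mean $d_n(s_n)$ and $p$th absolute central moment at most 1. Here $p\in(1,2]$ is fixed.

For bounded sea levels and a suitable unit of money, these assumptions cover the generalized Pareto losses of Shuvo et al. (2020), whose mean has the form $c_0+c_1\ell^{c_2}/(c_3+s)^{c_4}$. Van Dantzig's damage function $c_1e^{c_2(\ell-s)}$ also satisfies (A1) and (A2). Exogenous random sea levels are covered by conditioning on the path.

### 2.3. Proactive and Reactive Policies

Let $f_n(s)=s+d_n(s)$, and let $s_n^*$ be its smallest minimizer. For $s<s_n^*$, (A2) gives

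$$f_{n+1}(s)-f_{n+1}(s_n^*)\ge f_n(s)-f_n(s_n^*)>0,$$

so $s_n^*$ is nondecreasing. A *proactive* government, which knows $d$ and observes $\ell_n$, can therefore choose $s_n=s_n^*$. By (1), its cost $C^*=\sum_na^{n-1}\min f_n$ cannot be improved even with perfect foresight.

A *reactive* policy knows only $a$ and $p$. It chooses $x_n$ from $z_1,\dots,z_{n-1}$ and, unless it is deterministic, from private random draws. Its excess cost is

$$C-C^*=\mathsf E\sum_{n\ge1}a^{n-1}g_n(s_n),\qquad g_n=f_n-\min f_n.$$

We call $g_n$ the *gap*.

## 3. Optimal Reactive Policy

### 3.1. Optimal Policy Analysis

All scenarios below satisfy (A1)–(A3). Implicit constants depend only on $p$. Put

$$\kappa=\frac p{p-1},\qquad \gamma=\frac{2}{3(\kappa+1)},\qquad\text{so that}\quad 1-\gamma=\frac{4p-1}{6p-3}.$$

**Theorem 1.** *(a) The policy $x_1=0$, $x_{n+1}=z_n/T$ satisfies $C\le2C^*+4T^{1/p}$ in every scenario.*

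*(b) For every $\rho\in[1,2)$ and every deterministic reactive policy, some noise-free scenario has $C\ge\rho C^*+(2-\rho)^3T/128$.*

**Theorem 2.** *There is a randomized reactive policy with $C-C^*=O(T^{1-\gamma}\log^7T)$ in every scenario.*

**Theorem 3.** *For large $T$, every reactive policy has $C-C^*=\Omega(T^{1-\gamma})$ in some scenario with $d_{n+1}-d_n\le1/T$ for all $n$. For $p=2$, the losses can be taken to be exponential or Bernoulli.*

Theorems 2 and 3 give our main conclusion.

**Corollary 1.** *The minimax excess cost of reactive policies is $\tilde\Theta(T^{(4p-1)/(6p-3)})$. For each fixed $c>0$, the policy of Theorem 2 has $C/C^*\to1$ as $a\to1$, uniformly over scenarios with $C^*\ge cT$.*

To prove Theorem 1(a), fix $m$ and consider the years $n\le m$. If $s_n\ge s_m^*$, the conditional expected loss is at most $d_n(s_n^*)$. The other years, if any, form an initial segment $1,\dots,k$, and $\sum_{n<k}z_n=Ts_k<Ts_m^*$. By (A3), $\mathsf E\max_{n\le m}z_n\le1+m^{1/p}$. Hence

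$$\sum_{n\le m}\mathsf Ez_n\le Ts_m^*+\sum_{n\le m}d_n(s_n^*)+1+m^{1/p}.$$

Average over $m$ with the weights $a^{m-1}/T$, which have mean $T$. Jensen's inequality gives $\sum_na^{n-1}\mathsf Ez_n\le C^*+1+T^{1/p}$. Discounted spending is at most discounted loss, which proves the claim. ∎

The following heuristic explains the exponent for $p=2$. Noise and an unknown trend hide the effect of any investment much smaller than $T^{-1/3}$. Thus $K$ fruitless experiments waste $KT^{-1/3}$ per year, or $KT^{2/3}$ in total. Between experiments, a gap of $1/K$ can develop unnoticed and last $T/K$ years, at a cost of $T/K^2$. The two costs balance at $K=T^{1/9}$.

### 3.2. Finding the Optimal Policy

A fixed schedule of experiments does not suffice, because the sea may jump and the need for protection may recur. Our policy maintains an *alert level* $\mu$ that bounds how far behind it may be. It experiments more often when $\mu$ is high, and less often the longer it has gone without finding a useful investment.

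Assume $T$ is large; for bounded $T$, never investing satisfies Theorem 2. Set

$$N=\lceil3T\ln T\rceil,\qquad L=\lceil3\log_2N\rceil,\qquad h=\frac{\varepsilon}{24L},$$

where $\varepsilon$ is the power of $1/4$ in $[L^2N^{-\gamma},4L^2N^{-\gamma})$. The state contains two powers of two, $b\in[\varepsilon,\sqrt\varepsilon]$ and $\mu\in[b,1]$. They determine the quantities in Table 1.

*Table 1. Policy parameters.*

| Quantity | Definition |
|---|---|
| Budget of the current stage | $U=b^2/\varepsilon$ |
| Rise in cost that triggers an alarm | $\theta=\min(\mu,U)$ |
| Waiting time, as a fraction of $N$ | $\lambda=b^2/\mu$ |
| Shortfall to be detected | $A=\theta\mu/U$ |
| Fine precision | $\tau=h\sqrt A$ |

These definitions give

$$\lambda\le b\le\theta,\qquad\varepsilon\le A\le\mu,\qquad\lambda A=\varepsilon\theta,\qquad\tau\le h\theta/U.\tag{2}$$

The policy uses four nested routines.

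**Reading with precision $r$.** Hold $s$ fixed for $L$ groups of $\lceil(32/r^p)^{1/(p-1)}\rceil$ years. Return $s$ plus the median of the groups' average losses. This takes $O(Lr^{-\kappa})$ years.

**Sweep.** Let $X=h\lceil10/A\rceil$, so $X\le1$. The *checkpoints* are the offsets $0,\tau,2\tau,4\tau,\dots$ that do not exceed $X$. Starting from the current infrastructure, visit the checkpoints and the offsets $h,2h,3h,\dots,X$ in increasing order. At each, take a reading $Y$, with precision $r=\tau$ at checkpoints and $r=h$ elsewhere. Let $Y_0$ be the first reading. The sweep *succeeds* and stops as soon as $Y\le Y_0-3h$. Otherwise it *gives up* as soon as $Y>Y_0+3r$, or after the reading at $X$.

**Trial.** Let $W$ be the duration of a sweep that visits every offset, and let $M=\lceil\lambda N/W\rceil$. Draw $J$ uniformly from $\{M+1,\dots,2M\}$. Wait for $J-1$ slots of $W$ years, taking one reading of precision $h$ in each. Then perform a sweep.

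**Check.** Perform $L$ trials in succession. The readings of a check include the last reading taken before it, which we call *inherited*. The check stops at once if a sweep succeeds. Failing that, it stops at once with an *alarm of size $R$* if a reading exceeds the smallest earlier reading of the check by $R>\theta$. A check with neither a success nor an alarm is *quiet*.

**Algorithm 1** Randomized reactive policy

```
Take a reading of precision h at s = 0
Set (b, μ, Γ) ← (ε, 1, 0)
repeat until the end of year N
    Run a check
    if success:  (b, μ, Γ) ← (ε, 1, 0)             [new episode and stage]
    if quiet:    Γ ← Γ + λ;  μ ← max(μ/2, b)
    if alarm:    Γ ← Γ + R;  μ ← least power of two greater than R
    if Γ ≥ U:    (b, μ, Γ) ← (min(2b, √ε), 1, 0)   [new stage]
Make no investment after year N
```

Successes divide the run into *episodes*, and resets of $\Gamma$ divide episodes into *stages*. The Supplementary Material shows that Algorithm 1 satisfies Theorem 2.

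## 4. Worst-Case Scenarios

### 4.1. Deterministic Policies

We prove Theorem 1(b) by letting the sea rise exactly as fast as the government builds.

Put $\nu=(2-\rho)/8$. First take the noise-free scenario $d_n\equiv\nu^2$, for which $C^*=\nu^2T$. Let $(s_n)$ be the resulting path, and put $I=\sum_na^{n-1}s_n$. If $I\ge\nu^2T$, then $C-\rho C^*\ge8\nu^3T$ and we are done.

Otherwise take the noise-free scenario

$$d(\ell,s)=(\ell-s)^+/\nu,\qquad\ell_n=\min(s_n+\nu^3,\nu).$$

Let $H\le\infty$ be the first year with $s_H+\nu^3>\nu$. By induction, all losses before year $H$ again equal $\nu^2$, so the policy repeats its path through year $H$. If $H$ is finite, then $\nu^2T>I\ge a^{H-1}T\nu/2$. Thus $a^{H-1}\le2\nu$ in either case.

Put $I'=\sum_na^{n-1}s_{\min(n,H)}$, so $I'<\nu^2T$. Then

$$C\ge I'+(1-2\nu)\nu^2T,\qquad C^*\le\sum_na^{n-1}\ell_n\le I'+\nu^3T.$$

Therefore $C-\rho C^*\ge(2-\rho)\nu^2T-4\nu^3T=4\nu^3T$, as claimed. ∎

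### 4.2. Randomized Policies

We prove Theorem 3 by hiding the benefit of investment in the fluctuations of a random trend.

**The scenarios.** Put $K=\lfloor T^{\gamma/2}\rfloor$, $\eta=K^{-3}$, $w=\lfloor\eta^{-\kappa}\rfloor$ and $H=K^3w$. Then $H\le T$ and $H/T\to1$. Divide the first $H$ years into $K$ *windows*, each made of $K^2$ *blocks* of $w$ years.

Draw independent variables $V_k$ with density $2\sin^2(\pi v)$ on $[0,1]$, and put $\xi_k=\eta(1+V_k)/8$. Let $B_n$ start at $B_0=1/2$, rise by $\xi_k/w$ in each year of block $k$, and stay constant after year $H$. The *null* scenario is $d_n\equiv B_n$. The *alternative* for a given window is

$$d_n(s)=B_n-\phi_n\min(s,\zeta),\qquad\zeta=\frac1{32K},$$

where $\phi_n$ rises linearly from 0 to 4 over that window and is constant before and after it. Under the null we set $\phi_n=0$.

The yearly increase of $\phi_n\zeta$ is at most $\eta/(8w)\le\xi_k/w$. Hence (A1) and (A2) hold, with $d_n\in[3/8,3/4]$ and $d_{n+1}-d_n\le1/(4H)\le1/T$. We may take $\ell_n=n$ throughout.

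Let $\sigma_k=\min(s_{(k-1)w},\zeta)$, and define

$$y_k=\phi_{kw}\sigma_k,\qquad e_k=B_{kw}-y_k,\qquad q_k=y_k-y_{k-1},$$

with $\sigma_0=y_0=0$. For $n$ in block $k$, let $\bar e_n$ interpolate linearly between $e_{k-1}$ and $e_k$, and put $\Delta_n=d_n(s_n)-\bar e_n$. Under the null, $\Delta_n=0$. Under the alternative, both $\phi_n\min(s_n,\zeta)$ and the interpolant of $y$ lie in $[y_{k-1},y_{k+1}]$. Thus

$$|\Delta_n|\le q_k+q_{k+1}.\tag{3}$$

If $n\le H$ and $|\Delta_n|\le\eta/4$, let

$$z_n=\bar e_n-\frac\eta4+\eta w\cdot\mathrm{Bernoulli}\Big(\frac{1/4+\Delta_n/\eta}{w}\Big).$$

Otherwise let $z_n=d_n(s_n)$. The mean is $d_n(s_n)$ and the $p$th central moment is at most $\eta^pw^{p-1}\le1$, so (A3) holds. It suffices to bound the excess cost averaged over $(\xi_k)$.

**A window with little investment.** Let $c=10^{-3}$. Since $a^H\ge1/4$, the excess cost under the null is at least $(T/4)\,\mathsf Es_H$. We are therefore done unless $\mathsf Es_H\le c/(8K^2)$. In that case some window has expected investment at most $c\eta/8$. Fix that window.

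Let $E$ be the event that $s_n\le c/K^2$ through the end of the window, and that at most $c\eta$ is invested within it. By Markov's inequality, $E$ has probability at least $3/4$ under the null.

To bound the probability of $E$ under the alternative, modify the policy so that it stops investing just before it would violate $E$. In either scenario, the probability that this modification is never used equals the original probability of $E$. Write

$$q_k=(\phi_{kw}-\phi_{(k-1)w})\sigma_k+\phi_{(k-1)w}(\sigma_k-\sigma_{k-1}),$$

and let $k$ range up to one block past the window. For the modified policy, the first term is at most $4c/K^4$ and is nonzero for at most $K^2$ indices. The second terms are nonnegative and sum to at most $4c\eta$. So, on every history,

$$\sum_kq_k^2\le64c^2\eta^2.\tag{4}$$

In particular, (3) gives $|\Delta_n|\le16c\eta\le\eta/4$.

**Indistinguishability.** Record the policy's random seed, then $e_1$, the losses of block 1, $e_2$, and so on to the end of the window. We compare the conditional laws of each entry under the two scenarios, using $\mathcal H^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

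The increment $e_k-e_{k-1}$ equals $\xi_k$ under the null and $\xi_k-q_k$ under the alternative, where $q_k$ is determined by the earlier record. The root density $\sqrt2\sin(\pi v)$, extended by zero, has a derivative of squared $L^2$ norm $\pi^2$. This entry therefore has

$$\mathcal H^2\le\frac{\pi^2}2\Big(\frac{8q_k}\eta\Big)^2\le\frac{316q_k^2}{\eta^2}.$$

Bernoulli laws with parameters $r_0\le1/2$ and $r_1$ satisfy $\mathcal H^2\le(r_0-r_1)^2/r_0$. Each loss therefore has

$$\mathcal H^2\le\frac{4\Delta_n^2}{\eta^2w}.\tag{5}$$

By (3) and (4), these conditional distances sum to at most $(316+16)\cdot64c^2<1/32$ on every history.

The affinity $1-\mathcal H^2$ of the two complete records equals the expected product of the conditional affinities. Here the expectation is under the law whose conditional densities are the normalized geometric means of the two given ones. The records thus have $\mathcal H^2<1/32$, so their total variation distance is at most $\sqrt{2\mathcal H^2}<1/4$. Hence $E$ has probability at least $1/2$ under the alternative.

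**The cost.** On $E$ we have $s_n\le\zeta/2$ throughout the window. In its second half $\phi_n\ge2$, so $g_n(s_n)\ge f_n(s_n)-f_n(\zeta)\ge\zeta/2$. The excess cost is at least

$$\frac12\cdot\frac14\cdot\frac{K^2w}2\cdot\frac\zeta2=\frac{H}{1024K^2}=\Omega(T^{1-\gamma}).$$

For $p=2$ we have $\eta^2w=1$. Exponential or Bernoulli losses with means in $[3/8,3/4]$ then satisfy (A3) and (5), so the same proof applies to them. ∎

## 5. Discussions and Future Work

Our results both support and qualify the conclusion of Shuvo et al. (2020). A constant-factor loss is unavoidable in the worst case for deterministic reactive policies.

Randomization alone does not rescue threshold rules either. Suppose that, for each random seed, $s_n$ is nondecreasing in every past loss. Such a policy builds no more under the noise-free damage $(1/2-2s)^+$ than under the constant damage $1/2$. The gaps in these two scenarios are at least $1/4-s$ and $s$, so one of them has excess cost at least $T/8$. Algorithm 1 escapes this argument because it keeps building when losses *fall* after construction.

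The benchmark's advantage includes knowing the damage function. All scenarios in Section 4.2 share one sea level path, so Theorem 3 also holds for a government that observes the sea level but does not know $d$. Our lower bounds do not cover a government that knows $d$ and lacks only the sea level.

Theorem 2 is asymptotic. Its constants and logarithms make the bound uninformative at realistic discount rates, and Algorithm 1 is not a planning tool as it stands. Removing the logarithms remains open. So do the rates with fixed construction costs, yearly budget caps, or strategic residents.

## 6. Conclusion

For bounded convex damages that worsen monotonically, we determined the worst-case price of adapting from losses alone. It is a factor of 2 for deterministic policies, up to an additive $o(T)$. For randomized policies it is an additive $\tilde\Theta(T^{(4p-1)/(6p-3)})$, which is $\tilde\Theta(T^{7/9})$ under finite variance.

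## References

Arrow, K. J. Optimal capital policy with irreversible investment. In *Value, Capital and Growth*, 1968.

Auer, P., Gajane, P., and Ortner, R. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.

Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

Chen, N. Multi-armed bandit requiring monotone arm sequences. In *NeurIPS*, 2021.

Eijgenraam, C., Brekelmans, R., den Hertog, D., and Roos, K. Optimal strategies for flood prevention. *Management Science*, 63(5), 2017.

Garner, G. G. and Keller, K. Using direct policy search to identify robust strategies in adapting to uncertain sea level rise and storm surge. arXiv:1708.01240, 2017.

Jia, S., Li, A., and Ravi, R. Markdown pricing under unknown demand. Working paper, 2021.

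Karlin, A. R., Manasse, M. S., Rudolph, L., and Sleator, D. D. Competitive snoopy caching. *Algorithmica*, 3, 1988.

Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., and Akhavan, A. Non-stationary bandit convex optimization: A comprehensive study. arXiv:2506.02980, 2025.

Lotker, Z., Patt-Shamir, B., and Rawitz, D. Rent, lease or buy: Randomized algorithms for multislope ski rental. arXiv:0802.2832, 2008.

Salem, J., Gupta, S., and Kamble, V. Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287, 2021.

Shuvo, S. S., Yilmaz, Y., Bush, A., and Hafen, M. A Markov decision process model for socio-economic systems impacted by climate change. In *ICML*, 2020.

van Dantzig, D. Economic decision problems for flood prevention. *Econometrica*, 24(3), 1956.

von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36(1), 1965.

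## Supplementary Material: Proof of Theorem 2

### A. Preliminaries

Extend $f_t$ to real $t\ge1$ by linear interpolation, and put $g_t=f_t-\min f_t$. Let $D(t,t')=f_{t'}(0)-f_t(0)$; its total over disjoint time intervals is at most 1. For $t\le t'$ and $s\le s'$, (A1) and (A2) give

$$\begin{gathered}f_{t'}(s')-f_{t'}(s)\le f_t(s')-f_t(s)\le s'-s,\\0\le f_{t'}(s')-f_t(s')\le f_{t'}(s)-f_t(s)\le D(t,t').\end{gathered}\tag{6}$$

Define the *shortfall* and the *overshoot* by

$$u_t(s)=f_t(s)-\min_{y\ge s}f_t(y),\qquad o_t(s)=f_t(s)-\min_{y\le s}f_t(y).$$

Then $g_t=\max(u_t,o_t)$ and $u_t\le1$. By (6), both $u_t(s)$ and $\min f_t$ are nondecreasing in $t$.

**Durations.** A sweep has at most $L$ checkpoints and at most $11/A$ other offsets. Since $\kappa\ge2$, we have $h^{-\kappa}/A\le\tau^{-\kappa}$, so $W=O(L^2\tau^{-\kappa})$. By (2),

$$\frac{8\theta W}{\tau\lambda N}=O\Big(\frac{L^2A^{(1-\kappa)/2}}{\varepsilon h^{\kappa+1}N}\Big)=O\Big(\frac{L^{\kappa+3}\varepsilon^{-1/\gamma}}N\Big)=O(L^{-2\kappa}).$$

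This is at most 1 for large $T$. Consequently,

$$4\theta/M\le\tau/2,\qquad W\le\min(\lambda,\varepsilon)N.\tag{7}$$

Every check therefore lasts at most $4L\lambda N$ years. A quiet check lasts at least $\lambda N$ years.

**Accuracy.** For martingale differences $Z_i$ and $1\le p\le2$, we have $\mathsf E|\sum Z_i|^p\le2\sum\mathsf E|Z_i|^p$ (von Bahr & Esseen, 1965). So, given the past, each group average in a reading errs by more than $r$ with probability at most $1/16$. At least half of the groups do so with probability at most $2^L16^{-L/2}=2^{-L}$.

Otherwise, the intermediate value theorem shows that the reading is within $r$ of $f_t(s)$ for some $t$ in its time span. We then call the reading *accurate* and call $t$ its *date*. The values of $g$, $u$ and $o$ at a reading refer to its date and position.

Consider accurate readings $i<j$, with values $Y_i,Y_j$, positions $\sigma_i,\sigma_j$, dates $t_i,t_j$ and precisions $r_i,r_j$. For $t\ge t_j$, (6) gives

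$$f_t(\sigma_j)-f_t(\sigma_i)\le f_{t_j}(\sigma_j)-f_{t_i}(\sigma_i)\le Y_j-Y_i+r_i+r_j.\tag{8}$$

The right side also bounds the increase of $g$ from reading $i$ to reading $j$.

**Random dates.** Consider a trial that begins after year $t$ at position $s$. Put

$$\delta_i=f_{t+iW}(s)-f_{t+(i-1)W}(s),\qquad\bar\delta=\min(\delta_J,\theta)\,\mathbf 1\Big\{\sum_{i=2}^{J-2}\delta_i\le2\theta\Big\}.$$

The values of $J$ for which the indicator is 1 form an initial segment of $\{M+1,\dots,2M\}$. Apart from the last two, their $\delta_J$ sum to at most $2\theta$. Hence, by (7),

$$\mathsf E[\bar\delta\mid\text{history before the trial}]\le4\theta/M\le\tau/2.\tag{9}$$

Let $G$ be the event that all completed readings are accurate and that no check has $L$ trials with $\bar\delta>\tau$. There are at most $N$ readings and $N$ checks. Markov's inequality and (9) give $\mathsf P(G^c)\le2N2^{-L}\le2N^{-2}$.

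On $G$, a trial that reaches its sweep has $\bar\delta=\min(\delta_J,\theta)$. Indeed, the readings in slots 1 and $J-1$ raised no alarm, so $\sum_{i=2}^{J-2}\delta_i\le\theta+2h\le2\theta$. Since $\theta>\tau$, every quiet check contains a sweep that gives up and has $\delta_J\le\tau$. We call such a sweep *clean*.

The four lemmas below hold on $G$.

### B. A Single Sweep

**Lemma 1.** *Consider a sweep, or an initial part of one, with positions $\sigma_0<\dots<\sigma_k$ and dates $t_0<\dots<t_k$. Let $t\ge t_k$.*

*(a) If $\sigma_0\le y\le y'\le\sigma_k$, then $f_t(y')-f_t(y)\le10h$.*

*(b) If $f_t$ has right derivative $\beta>0$ at $\sigma_0$, then $\sigma_k-\sigma_0\le10\tau/\beta$.*

*(c) If it ends in success, then $f_t(\sigma_k)-f_t(\sigma_0)\le-h$.*

*(d) If it does not end in success, then $u_{t_i}(\sigma_i)\le u_{t_k}(\sigma_k)+9h+\delta_J$ for all $i$.*

*(e) If it is clean, then $u_{t_0}(\sigma_0)\le A$.*

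*Proof.* Consecutive positions are at most $h$ apart, and $|Y_i-Y_0|\le3h$ for $i<k$.

(a) For $i<j<k$, (8) gives $f_t(\sigma_j)-f_t(\sigma_i)\le8h$. By (6), rounding $y$ up and $y'$ down to such positions costs at most $2h$. If $[y,y']$ contains no such position, its length is at most $h$.

(b) A checkpoint at offset $x$ that precedes the last position satisfies $\beta x\le5\tau$, by convexity and (8). The length of the sweep is at most the larger of $\tau$ and twice the largest such $x$. Since $\beta\le1$, the claim follows.

(c) This follows from (8) and $Y_k\le Y_0-3h$.

(d) Let $i<k$. For $j\ge i$ we have $f_{t_i}(\sigma_j)\ge f_{t_j}(\sigma_j)-\delta_J\ge Y_0-4h-\delta_J$. Between positions, $f_{t_i}$ can be lower by at most another $h$. Also $f_{t_i}(\sigma_i)\le Y_0+4h$. Thus

$$f_{t_i}(\sigma_i)-\min_{[\sigma_i,\sigma_k]}f_{t_i}\le9h+\delta_J.\tag{10}$$

This gives $u_{t_i}(\sigma_i)\le u_{t_i}(\sigma_k)+9h+\delta_J$, and $u$ is nondecreasing in time.

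(e) If $f_{t_0}$ attains its minimum over $[\sigma_0,\infty)$ within $[\sigma_0,\sigma_k]$, then (10) gives $u_{t_0}(\sigma_0)\le10h\le A$. By convexity, this case applies whenever $Y_k>Y_0+3r_k$, because then

$$f_{t_0}(\sigma_k)\ge Y_k-r_k-\tau>Y_0+\tau\ge f_{t_0}(\sigma_0).$$

In the remaining case, $\sigma_k=\sigma_0+X$ and the minimum lies at an offset in $(X,1]$. Convexity and (10) give $Xu_{t_0}(\sigma_0)\le10h$, so again $u_{t_0}(\sigma_0)\le A$. ∎

### C. Counting Checks and Bounding the Overshoot

If a stage continues after an alarm, then $\theta<R<U$, so $\theta=\mu$. The new level $\mu'$ therefore satisfies

$$2\mu\le\mu'\le\min(2R,U).\tag{11}$$

**Lemma 2.** *In each stage, $\sum_{\rm checks}\theta\le(L+4)U$. Each episode has at most $L+4$ stages. Over the whole run, $\sum_{\rm stages}U=O(L)$.*

*Proof.* Between alarms, the level halves until it reaches $b$ and then repeats. The initial descent from $\mu=1$ contributes at most $LU$ to $\sum\theta$. A descent following an alarm of size $R$ contributes at most $4R$, by (11). A repetition of level $b$ contributes $b$, which the preceding quiet check added to $\Gamma$. Since $\Gamma<U$ when the last check of the stage begins, the first claim follows.

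Suppose an alarm has size $R=Y_j-Y_i$. At most $L$ sweeps lie between these two readings, so Lemma 1(a) and (6) give

$$R\le2h+10hL+D(t_i,t_j)\le\varepsilon/2+D(t_i,t_j).$$

As $R>\varepsilon$, we get $R\le2D(t_i,t_j)$. These time intervals do not overlap, so all alarms together add at most 2 to $\Gamma$. Quiet checks add at most 1 in total, since each lasts at least $\lambda N$ years. The stages that end with $\Gamma\ge U$ therefore have $\sum U\le3$. In particular, at most three of them have $U=1$. Since $b$ takes at most $L$ values, the second claim follows.

Every other stage either opens an episode and has $U=\varepsilon$, or has $U$ at most four times that of a predecessor that ended with $\Gamma\ge U$. By Lemma 1(c), $d_N$ falls by at least $h$ across each successful sweep, so there are at most $1/h$ successes. Hence $\sum U\le15+\varepsilon(1+1/h)=O(L)$. ∎

A single unsuccessful sweep can waste an amount of order $h$, and we cannot afford this for every sweep. Convexity shows that only logarithmically many sweeps waste more than $O(\tau)$.

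**Lemma 3.** *There is a deterministic $\omega=O(L^2\varepsilon)$ such that $o\le\omega$ at every reading.*

*Proof.* Fix a reading with date $t$ and position $s$, and truncate the run there. Let $s^*$ minimize $f_t$. We may assume $s>s^*$, so that $o_t(s)=f_t(s)-f_t(s^*)$.

The sweeps tile $[0,s]$. At most one straddles $s^*$, and it contributes at most $10h$ to $f_t(s)-f_t(s^*)$, by Lemma 1(a). The sweeps that start at or beyond $s^*$ are unsuccessful, by Lemma 1(c), so they belong to a single episode. By (2) and Lemma 2, they satisfy

$$\sum\tau\le L(L+4)^2h=O(L^2\varepsilon).$$

For one of these sweeps, let $\beta\le\beta'$ be the right derivatives of $f_t$ at its two ends. Both lie in $[0,1]$. There are three cases.

- If $\beta'\le\tau$, the sweep contributes at most $\tau$, since its length is at most 1.
- If $\tau<\beta'\le2\beta$, it contributes at most $20\tau$, by Lemma 1(b).
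- Otherwise $\beta'>\max(2\beta,h\sqrt\varepsilon)$. The derivative is nondecreasing, so this happens at most $1+\log_2(1/(h\sqrt\varepsilon))\le L$ times. Each such sweep contributes at most $10h$.

Thus $o_t(s)\le20\sum\tau+10h(L+1)=O(L^2\varepsilon)$. ∎

### D. Bounding the Shortfall

Call a reading of a check *ordinary* if the same check begins another reading after it. The inherited reading is ordinary.

**Lemma 4.** *Every ordinary reading of a check at level $\mu$ has $g\le\omega+8\min(u,\mu)$.*

*Proof.* We first show by induction that the inherited reading has $g\le\omega+6\mu$. This holds at the start of a stage, where $\mu=1$. Let $\mu'$ be the level of the next check in the stage.

After an alarm, (8) and (11) give $g\le\omega+6\mu+R+2h\le\omega+6\mu'$.

In a quiet check, the first reading of a clean sweep has $g\le\omega+A\le\omega+\mu$, by Lemmas 1(e) and 3. No alarm follows, so the last reading has $g\le\omega+\mu+\theta+2h\le\omega+6\mu'$. This completes the induction.

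An ordinary reading exceeds the inherited one by at most $\theta$, so it has $g\le\omega+8\mu$. Lemma 3 also gives $g\le\omega+u$. ∎

For each check, let $v$ be the largest value of $\min(u,\mu)$ over its ordinary readings. We claim that

$$\mathsf E\Big[\mathbf 1_G\sum_{\rm checks}\lambda v\Big]=O(L^3\varepsilon).\tag{12}$$

Work on $G$. Fix a stage and a level $\mu$, and number the checks at that level $1,\dots,k$. The last two each have $\lambda v\le\lambda\mu=\varepsilon U$.

Let $i\le k-2$. Either check $i+1$ is quiet, or it raises the level to at least $2\mu$. In the second case, the level can return to $\mu$ only through a quiet check at level $2\mu$. In both cases, a clean sweep at level $\mu$ or $2\mu$ occurs after check $i$ and before check $i+2$. By Lemma 1(e), its first reading has $u\le4A$, where $A$ refers to level $\mu$.

The shortfall does not decrease between sweeps, and the sweeps in this period are unsuccessful. Lemma 1(d) therefore gives

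$$v_i\le4A+\sum\big(9h+\min(\delta_J,\mu)\big),$$

where the sum runs over the sweeps from the start of check $i$ to the start of check $i+2$. Each sweep appears for at most two values of $i$. Whatever the sweep's own level, (2) gives

$$\lambda\min(\delta_J,\mu)\le b\min(\delta_J,b)\le b\bar\delta.$$

Now use $\lambda A=\varepsilon\theta$, and sum over $i$, over the at most $L$ levels, and over stages. By Lemma 2,

$$\sum_{\rm checks}\lambda v\le O(L^2\varepsilon)+2L\sum_{\rm trials}b(9h+\bar\delta).$$

Whether a trial begins, and its value of $b$, are determined before $J$ is drawn. So (9) gives $\mathsf E\sum b\bar\delta\le h\,\mathsf E\sum b$, with both sums over all trials begun. The sum $\sum b$ is always at most $N$. On $G$ it is at most $L\sum_{\rm checks}\theta=O(L^3)$. Thus $\mathsf E\sum b=O(L^3)$, and (12) follows because $Lh\le\varepsilon$.

### E. Total Cost

Assign each year $n\le N$ to the reading then in progress, counting a whole waiting slot as the span of its reading. By (7), each span has at most $\varepsilon N$ years. The initial reading therefore costs at most $\varepsilon N$.

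On $G$, for a year $n$ in the span of a later reading $j$, (6) gives

$$g_n(s_n)\le g_{t_{j-1}}(\sigma_{j-1})+h+D(t_{j-1},n).$$

The last terms sum to at most $2\varepsilon N$, because each involves only two consecutive spans. Reading $j-1$ is an ordinary reading of the check that takes reading $j$, and that check lasts at most $4L\lambda N$ years. Lemma 4 now gives, on $G$,

$$\sum_{n\le N}g_n(s_n)\le(\omega+h+3\varepsilon)N+32LN\sum_{\rm checks}\lambda v.$$

By Lemma 3 and (12), the expected contribution of $G$ is $O(L^4\varepsilon N)$.

On every history $s_n\le N$, so the gap is at most $N+1$. The event $G^c$ thus contributes $O(1)$ over the first $N$ years. The later years contribute at most $a^NT(N+1)=O(1)$. Altogether,

$$C-C^*=O(L^4\varepsilon N)=O(L^6N^{1-\gamma})=O(T^{1-\gamma}\log^7T).\qquad∎$$
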